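# Where Do the Unidentified Parameters of a Penalized Mixed Copula Go?

Claude

*Autonomous unpublished manuscript*

When a mixed copula is selected by SCAD-penalized likelihood, each family absent from the true model has an unidentified dependence parameter, whose estimate is usually regarded as arbitrary. We ask what happens to it at the global maximum. We consider iid bivariate data with known margins and the Gaussian, Clayton, Gumbel, and Frank families with Kendall's τ in [0, 1). We assume that the true mixture contains a Gaussian or Gumbel component, and that the tuning parameter $\gamma_T$ tends to zero no faster than a power of the sample size $T$ determined by the true copula. Then every absent family is selected with probability tending to one, and its fitted τ tends to one. Its value of $1-\hat\tau$ is $T^{-1}\gamma_T^{-2\xi}$, where the exponents $\xi$ of the absent families are asymptotically independent and uniform on (0, 1). We also find the limit law of the gain in penalized likelihood. Under the same assumptions, the constraint $\tau\le1-\delta_T$ restores selection consistency exactly when $T\gamma_T^2\delta_T\to\infty$. A charge $\chi_T=o(T)$ per component does so exactly when $\chi_T-\log\log(1/\gamma_T)\to\infty$.

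KEY WORDS: Extremes of Gaussian processes; Fréchet bound; Global maximizer; Oracle property; SCAD; Unidentified parameters.

## 1. INTRODUCTION

Mixed copulas let one model combine several shapes of dependence, and the families that receive positive weight are often interpreted. Hu (2006) used them to study joint booms and crashes of stock markets. Cai and Wang (2014) proposed choosing the families by applying the SCAD penalty of Fan and Li (2001) to the weights. Yang et al. (2022) extended the method to time-varying mixtures, and Fermanian and Poignard (2021) studied sparse estimation in semiparametric copula models.

This article is motivated by one finding of Cai and Wang: the estimated parameter of an absent family converges to an arbitrary value. In their Tables 2 and 7, many such estimates stay near their starting points. Their theory concerns a local maximizer, however, while their estimator is defined by maximizing the criterion. An unidentified parameter is not penalized, so a global search will move it wherever it is most useful. Where is that, and does the weight of its family remain zero?

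The closest earlier results concern unpenalized tests of homogeneity. Hartigan (1985) found that the likelihood ratio for a normal mixture diverges when the location is unbounded. Bickel and Chernoff (1993) and Liu and Shao (2004) established its $\log\log T$ growth and extreme-value limit, and Liu, Pasarica, and Shao (2003) treated gamma mixtures. We borrow from these works the idea of approximating a score process by a stationary Gaussian process. Gassiat and van Handel (2013) showed that penalties of order $\log\log T$ are minimal for almost sure order estimation in location mixtures. Battey, McCullagh, and Xiang (2024) analyzed a zero weight when both components are fully specified. We know of no result on the global maximizer for a mixed copula whose parameters may approach perfect dependence.

We make two contributions, both for known margins and under the conditions on the true mixture and on $\gamma_T$ in Section 4.1. The first is the joint limit law of the parameters and weights of all absent families, with the true components estimated at the same time. The global maximizer selects every family, and it drives the absent ones to the upper Fréchet bound at a random rate. The second is a necessary and sufficient condition for each of two repairs.

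Section 2 reviews the candidate families and Section 3 defines the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Density calculations are in Appendix A and proofs are in Appendix B.

## 2. A REVIEW OF THE CANDIDATE COPULAS

We index each family $k$ by a width $h\in(0,1]$, as in Table 1, and write $c_{k,h}$ for its density. The value $h=1$ gives independence. As $h\to0$, the copula tends to the upper Fréchet bound $\min(u,v)$. By the standard formulas for Kendall's τ, the ratio $\{1-\tau_k(h)\}/h$ is bounded away from zero and infinity.

Table 1. The four families near the diagonal

| Family | Usual parameter | $\psi_k(u)$ | $K_k$ | $\omega_k^2$ |
|---|---|---|---|---|
| Gaussian | $\rho=1-h^2$ | $\Phi^{-1}(u)$ | $N(0,2)$ | $1/2$ |
| Clayton | $\theta=1/h-1$ | $\log u$ | logistic | $\pi^2/15-1/4$ |
| Gumbel | $\theta=1/h$ | $-\log\log(1/u)$ | logistic | $\pi^2/15-1/4$ |
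| Frank | $\theta=1/h-1$ | $u$ | logistic | $\pi^2/15-1/4$ |

Put $\sigma_k=1/\psi_k'$. For small $h$, the density is a ridge along the diagonal with cross-section given by the density $K_k$:
$$c_{k,h}(u,v)\approx\frac1{h\sigma_k(u)}K_k\!\left(\frac{v-u}{h\sigma_k(u)}\right).\tag{1}$$
Lemma A.3 makes this precise. The last column of Table 1 is
$$\omega_k^2=\int\{K_k(z)/2+zK_k'(z)\}^2dz\Big/\int K_k^2=\int z^2K_k'^2\Big/\int K_k^2-\frac14 .$$
For the logistic density $K(z)=e^{-z}/(1+e^{-z})^2$, one has $\int K^2=1/6$ and $\int z^2K'^2=\pi^2/90$.

## 3. COPULA SELECTION VIA PENALIZED LIKELIHOOD

### 3.1 Penalized Likelihood

Let $(U_t,V_t)$, $1\le t\le T$, be the observations, transformed by their known margins. Write $\mathcal L(c)=\sum_t\log c(U_t,V_t)$. For weights $\lambda$ in the simplex and $h\in(0,1]^4$, the criterion is
$$Q(\lambda,h)=\mathcal L\Big(\sum_k\lambda_kc_{k,h_k}\Big)-T\sum_kp_{\gamma_T}(\lambda_k)-\chi_T\,\#\{k:\lambda_k>0\}.\tag{2}$$
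The SCAD penalty $p_\gamma(\lambda)$ is nondecreasing in $\lambda$ and in $\gamma$. It equals $\gamma\lambda$ for $\lambda\le\gamma$ and is constant for $\lambda\ge a\gamma$, where $a>2$ is fixed. The criterion of Cai and Wang has $\chi_T=0$, and a positive charge appears only in Theorem 2(b).

### 3.2 The Global Maximizer

A global maximizer $(\hat\lambda,\hat h)$ exists almost surely. No observation lies on the diagonal, so $c_{k,h}(U_t,V_t)\to0$ as $h\to0$. Hence $Q$ extends to an upper semicontinuous function with $h\in[0,1]^4$. At its maximum, no component with positive weight has $h_k=0$, because changing $h_k$ to 1 would increase $Q$. Our results hold for any measurable choice of maximizer.

If a marginal location is estimated jointly, as with normal or $t$ margins, there is no global maximizer. One can choose the location so that $U_1=V_1$, give weight 1/2 to a fixed component, and let the width of a second component tend to zero. Then $Q\to\infty$. This is the degeneracy noted for normal mixtures by Kiefer and Wolfowitz (1956), and it is why we take the margins as known.

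## 4. STATISTICAL PROPERTIES

### 4.1 Notations and Assumptions

Let $m=\min(u,v,1-u,1-v)$ and $m(u)=\min(u,1-u)$.

**Assumptions:**

(A1) The observations are iid with density $c_0=\sum_{k\in\mathcal A}\lambda_{0k}c_{k,h_{0k}}$, where $\lambda_{0k}>0$ and $0<h_{0k}<1$. The set $\mathcal N$ of absent families is not empty.

(A2) The set $\mathcal A$ contains the Gaussian or the Gumbel family.

(A3) $\gamma_T\to0$ and $\gamma_T\ge T^{-\beta}$ for some $0<\beta<1/(2+\nu)$, where $\nu\ge1$ satisfies $\inf c_0/m^\nu>0$.

*Remark 1.* By the formulas in Appendix A, such a $\nu$ always exists. Any $\nu\ge1$ works if there is a Frank component. It suffices that $\nu\ge2\rho/(1-\rho)$ for a Gaussian component, that $\nu\ge\theta$ for a Clayton component, or that $\nu>\theta-1$ for a Gumbel component. Every sequence in (A3) satisfies the usual conditions $\gamma_T\to0$ and $\sqrt T\gamma_T\to\infty$.

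An *oracle estimator* is a maximizer of $\mathcal L$ over mixtures of the families in $\mathcal A$. Let $Q^\circ$ be the value of (2) at it, and let $\hat Q$ be the maximum of (2). Selection is *consistent* if $P(\{k:\hat\lambda_k>0\}=\mathcal A)\to1$. Put $\hat\tau_k=\tau_k(\hat h_k)$ and
$$g_k(u)=\frac1{\sigma_k(u)c_0(u,u)},\qquad I_k=\int_0^1g_k\int K_k^2 .$$
Assumption (A2) makes $I_k$ finite.

### 4.2 Large Sample Theory

**Theorem 1.** Assume (A1)–(A3) and let $\chi_T=0$.

(a) With probability tending to one, all four weights $\hat\lambda_k$ are positive.

(b) Jointly over $k\in\mathcal N$,
$$\left(\frac{\log\{T(1-\hat\tau_k)\}}{2\log(1/\gamma_T)},\ \frac{\log(T\hat\lambda_k)}{\log(1/\gamma_T)}\right)\xrightarrow{d}(\xi_k,\xi_k),$$
where the $\xi_k$ are independent and uniform on (0, 1). In particular, $\hat\tau_k\to1$ in probability. Moreover,
$$TI_k\hat\lambda_k^2/\hat h_k=\{2+o_p(1)\}\log\log(1/\gamma_T).$$

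(c) Jointly with (b),
$$\hat Q-Q^\circ-\sum_{k\in\mathcal N}\log\frac{\omega_k\log(1/\gamma_T)}{\pi}\xrightarrow{d}\sum_{k\in\mathcal N}\Gamma_k ,$$
where the $\Gamma_k$ have distribution function $\exp(-e^{-y})$ and are independent of each other and of the $\xi_k$.

The intuition is as follows. A ridge of width $h$ contains about $Th$ observations. A chance excess among them is fitted by a weight of order $(h/T)^{1/2}$, for which SCAD charges about $\gamma_T(Th)^{1/2}$. All widths with $1\ll Th\ll\gamma_T^{-2}$ are therefore almost free, and on a logarithmic scale they are statistically alike.

A weaker penalty does not help.

**Corollary 1.** Assume (A1) and (A2), and let $\chi_T=0$. For every sequence $\gamma_T\to0$, some absent family is selected with probability tending to one.

Next we consider two repairs. The first bounds the parameters away from degeneracy, in the spirit of Hathaway (1985). The second is an information criterion.

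**Theorem 2.** Assume (A1)–(A3).

(a) Let $\chi_T=0$, and maximize (2) subject to $\tau_k(h_k)\le1-\delta_T$ for all $k$, where $\delta_T\to0$. Selection is consistent if and only if $T\gamma_T^2\delta_T\to\infty$.

(b) Let $0\le\chi_T=o(T)$, and maximize (2) without constraint. Suppose that $\chi_T-\log\log(1/\gamma_T)\to y\in[-\infty,\infty]$. Then the true families are selected with probability tending to one. The absent families are selected asymptotically independently, with limiting probabilities
$$1-\exp(-\omega_ke^{-y}/\pi).$$
In general, selection is consistent if and only if $\chi_T-\log\log(1/\gamma_T)\to\infty$.

In both parts, when selection is consistent, the fitted copula is an oracle estimator with probability tending to one.

*Remark 2.* Theorem 1 does not contradict the existence of a sparse local maximizer. By Theorem 2(a), the oracle estimator with any fixed values of the unidentified parameters is one, with probability tending to one. Theorem 1(c) shows that it falls short of the global maximum by a diverging amount.

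*Remark 3.* The spurious weights are small, so the failure concerns the selected set rather than consistency of the fitted copula. By Theorem 1(b), deleting fitted weights below $1/(T\gamma_T)$ also recovers $\mathcal A$. This supports a shrinking version of the deletion rule of Hu (2006).

## 5. EXAMPLES

The following examples specialize the theorems. They are not simulations, and the iterated logarithms suggest that convergence is slow.

*Example 1.* The three mixed designs in Table 4 of Cai and Wang all satisfy (A1) and (A2) when the margins are known. By Remark 1, (A3) allows $\beta<1/5$ for Gaussian + Clayton, $\beta<5/18$ for Clayton + Gumbel, and $\beta<1/3$ for Gaussian + Frank.

Take the last design, which has no tail dependence, and let $\gamma_T=T^{-1/4}$. With probability tending to one, the global maximizer selects both tail-dependent families. For each of them, the exponent of $T$ in $1-\hat\tau_k$ is asymptotically uniform on $(-1,-1/2)$. The constraint in Theorem 2(a) removes them exactly when $\sqrt T\delta_T\to\infty$.

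*Example 2.* All six fitted models in their Table 10 have a Gaussian component, a Clayton component with $\theta<2$, and no Gumbel component. If any of them is the true copula of iid data with known margins, (A1)–(A3) hold for $\gamma_T=T^{-1/4}$. The Gumbel family is then selected with probability tending to one. The charge $\chi_T=\log\log(1/\gamma_T)+1.38$ reduces this limit to about 0.05 in all six cases.

## 6. CONCLUSION

Under (A1)–(A3), the unidentified parameters of the global maximizer are not arbitrary. They tend to perfect dependence at a rate whose exponent is uniformly distributed, and they bring their families into the selected model. Theorem 2 gives the exact size of the constraint or charge needed to prevent this.

Three cases remain open. The first is a true mixture of only Clayton and Frank components, where $I_k$ is infinite for the Gaussian and Gumbel families. The second is the limit law for tuning parameters smaller than (A3) allows, where we have only Corollary 1. The third is the two-step estimator, in which the margins are estimated first.

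## APPENDIX A: DENSITY CALCULATIONS

In both appendices, $C$ and $b$ are positive constants that do not depend on $T$ and may change from line to line. Note that $b\,m(u)\le\sigma_k(u)\le1$ and $|\sigma_k'(u)|\le C\log\{e/m(u)\}$.

Put $\Delta=\psi_k(v)-\psi_k(u)$ and $r=e^{-|\Delta|}$. With $x=\Phi^{-1}(u)$ and $y=\Phi^{-1}(v)$, the Gaussian density is
$$(1-\rho^2)^{-1/2}\exp\left\{-\frac{\rho\Delta^2}{2(1-\rho^2)}+\frac{\rho(x^2+y^2)}{2(1+\rho)}\right\}.$$
All four densities are symmetric. For $u\le v$, the other three are
$$\text{Clayton:}\quad(1+\theta)v^{-1}r^\theta(1+r^\theta-u^\theta)^{-2-1/\theta},$$
$$\text{Gumbel:}\quad\frac{e^{-W}}{uv}\,r^{\theta-1}(1+r^\theta)^{-2+2/\theta}\Big(1+\frac{\theta-1}W\Big),\qquad W=(1+r^\theta)^{1/\theta}\log\frac1u,$$
$$\text{Frank:}\quad\theta(1-e^{-\theta})r^\theta\{1+r^\theta-e^{-\theta v}-e^{-\theta(1-u)}\}^{-2}.$$

**Lemma A.1.**

(a) For all $k$ and $h$, $c_{k,h}\le2/|u-v|$ and $c_{k,h}\le C(hm)^{-1}e^{-(1/h-1)|\Delta|}$.

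(b) For $h$ in a compact subset of (0, 1), $|\partial_h\log c_{k,h}|+m|\partial_v\log c_{k,h}|\le C\log(e/m)$.

(c) Under (A1) and (A2), there is $\kappa\in(0,1)$ such that $c_0\ge bm^{-\kappa}$ whenever $|u-v|\le m$.

*Proof.* (a) The expression in braces in the Frank density is at least $1-e^{-\theta}$. The Clayton, Gumbel, and Frank densities are therefore at most
$$\frac{(1+\theta)r^\theta}v,\qquad\frac{r^{\theta-1}}v\Big\{1+\frac{\theta-1}{\log(1/u)}\Big\},\qquad(1+\theta)r^\theta,$$
respectively. The second bound follows from $\log(1/u)\ge1-u$. The first follows from $(1+q)r^q(1-r)\le1$ for $q\ge0$. For the Gumbel family, use also $(1-r)\log(1/u)=\log(v/u)\ge(v-u)/v$.

For the Gaussian family, assume $|y|\le|x|$ by symmetry. As a function of $y$, the density is unimodal with mode $x/\rho$. So it increases as $v$ moves toward $u$. Since it integrates to one in $v$, it is at most $1/|u-v|$. The second bound follows from $h^2\le1-\rho^2\le2h^2$, $\rho\ge1-h$, $e^{x^2/2}\le1/m(u)$, and $z^2/4\ge|z|-1$.

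(b) Differentiate the formulas. Use that $x^2$, $y^2$, $W$, and $|\Delta|$ are at most $C\log(e/m)$, and that $\partial_\theta\log W$ is bounded.

(c) It suffices to bound one component. In the Gaussian case, $|\Delta|\le C$ on this set, and the second term of the exponent gives the claim. In the Gumbel case, $r\ge1/5$ on this set, so $W\le(1+r-b)\log(1/u)$. Since $uv=u^{1+r}$, the density is at least $bu^{-b}(1+1/W)$. This grows like a power of $1/m$ at both corners. □

**Lemma A.2.** The constant 1 and the functions $c_{k,h}$ and $\partial_hc_{k,h}$, for all $k$ and $0<h<1$, are linearly independent.

*Proof.* Suppose a finite linear combination vanishes, and let $v\to1$. The Gaussian and Gumbel terms tend to zero. The Clayton and Frank terms tend to $(1+\theta)u^\theta$, $\theta e^{\theta u}/(e^\theta-1)$, and multiples of their derivatives in $\theta$. These functions and the constant are analytic on $(0,\infty)$ and have distinct orders of growth at infinity. So their coefficients vanish.

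Next put $(u,v)=(e^{-z},e^{-rz})$ with $0<r<1$, multiply by $z$, and let $z\to0$. The Gaussian terms disappear, because they are $O\{m^{-2\rho/(1+\rho)}\log(e/m)\}$. The Gumbel terms tend to $(\theta-1)r^{\theta-1}(1+r^\theta)^{1/\theta-2}$ and multiples of its derivative in $\theta$. These have distinct orders as $r\to0$, so their coefficients vanish.

Finally, at $v=1/2$ the Gaussian terms have distinct orders as $x\to\infty$. □

Fix $\beta'\in(\beta,1/(2+\nu))$, and put $\varepsilon=T^{-\beta'}$ and $h_T=1/(T\varepsilon^2)$. Both $\varepsilon/\gamma_T$ and $h_T/\varepsilon$ are $O(T^{-b})$, the latter because $\beta'<1/3$. Define
$$\mathcal G=\{m\ge T^{-2},\ |u-v|\ge T^{-2}\},\qquad S=\{m(u)\ge2\varepsilon,\ |u-v|\le(\varepsilon h_T)^{1/2}\}.$$
For $h\le h_T$, let $\tilde c_{k,h}$ be the right side of (1) times the indicator of $S$. For $h>h_T$, let $\tilde c_{k,h}=c_{k,h}$. In both cases $\int\tilde c_{k,h}=1-O(\varepsilon)$.

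**Lemma A.3.**

(a) All observations lie in $\mathcal G$ with probability tending to one.

(b) The integral of $\sup_hc_{k,h}$ is $O(\log T)$ over $\mathcal G$, and $O(\varepsilon\log T)$ over $\mathcal G\cap\{m<2\varepsilon\}$.

(c) For each $A>0$, the family $\{c_{k,h}\}$ has a $T^{-A}$-net of polynomial size for the supremum norm on $\mathcal G$.

(d) $\int_{\mathcal G}\sup_h|c_{k,h}-\tilde c_{k,h}|=O(\varepsilon\log T)$.

*Proof.* Uniform margins and $c_0\le C/m$ give $P(\mathcal G^c)=O(T^{-2}\log T)$, which proves (a). Part (b) follows from $c_{k,h}\le2/|u-v|$.

On $\mathcal G$ we have $|\Delta|\ge T^{-2}$. If $h\le1/2$ and $|\Delta|/h\ge\frac12\log^2T$, Lemma A.1(a) gives
$$c_{k,h}\le CT^4(|\Delta|/h)e^{-|\Delta|/(2h)}=O(T^{-A})\quad\text{for every }A.\tag{A.1}$$
This covers $h\le T^{-3}$. For $h\ge T^{-3}$, the formulas give $|\partial_hc_{k,h}|\le T^C$ on $\mathcal G$, the singularities at $\theta=0$ being removable. This proves (c).

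For (d), let $h\le h_T$ and $m(u)\ge2\varepsilon$, and put $z=(v-u)/\{h\sigma_k(u)\}$.

Suppose first that $|z|\le\log^2T$. Then $(u,v)\in S$, and $\sigma_k$ changes by a factor $1+O(h\log^3T)$ between $u$ and $v$. Hence $\Delta/h=z+O(h\log^5T)$. The terms $u^\theta$, $e^{-\theta v}$, and $e^{-\theta(1-u)}$ are at most $e^{-\varepsilon/(2h)}$. Substitution in the four formulas gives
$$c_{k,h}/\tilde c_{k,h}=1+O(h\log^7T+e^{-\varepsilon/(2h)})=1+O(\varepsilon).$$

If instead $|z|>\log^2T$, then (A.1) applies on $\mathcal G$, by monotonicity of $\Delta$ in $v$. Also $\tilde c_{k,h}\le T^2|z|K_k(z)$ there. So both densities are $O(1/T)$.

Integrate these estimates with the help of (b), which also covers $m(u)<2\varepsilon$. □

## APPENDIX B: PROOFS OF THEOREMS

We write $\gamma=\gamma_T$ and work on the event in Lemma A.3(a). Express a mixture as
$$c=(1-\Lambda)f_\eta+\sum_{k\in\mathcal N}\lambda_kc_{k,h_k},\qquad\Lambda=\sum_{k\in\mathcal N}\lambda_k .$$
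Here $f_\eta$ is a mixture of the families in $\mathcal A$, with free parameters $\eta$ and $f_{\eta_0}=c_0$.

Let $R_{kt}(h)=(\tilde c_{k,h}/c_0)(U_t,V_t)$, and define
$$J(\lambda,h)=\sum_t\log\Big\{1+\sum_{k\in\mathcal N}\lambda_kR_{kt}(h_k)\Big\}-T\sum_{k\in\mathcal N}\lambda_k\{ER_{k1}(h_k)+\gamma\}.$$
Let $J_k(\lambda_k,h_k)$ be the same expression with only the $k$th term present. Since $\log(1+\sum a_k)\le\sum\log(1+a_k)$ for $a_k\ge0$, we have $J\le\sum_kJ_k$.

**Lemma B.1.** In each setting of Theorems 1 and 2, with probability tending to one, the maximizer and the oracle estimator lie in
$$\mathcal U=\{|\eta-\eta_0|\le C(T^{-1}\log T)^{1/2},\ \Lambda\le C\log T/(T\gamma)\}.$$
Uniformly on $\mathcal U$,
$$Q=\mathcal L(f_\eta)-|\mathcal A|\{Tp_\gamma(1)+\chi_T\}+J-\chi_T\#\{k\in\mathcal N:\lambda_k>0\}+O_p(T\Lambda\varepsilon\log T).\tag{B.1}$$
The remainder is both $o_p(1)$ and $o_p(T\gamma\Lambda)$.

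*Proof.* We begin with a standard bracketing argument (compare Wong and Shen 1995). By Lemma A.3(c), there are $N\le T^C$ functions $f$, supported on $\mathcal G$, such that every mixture $c$ satisfies $c\le f\le c+T^{-2}$ on $\mathcal G$ for one of them. By Markov's inequality, with probability at least $1-1/T$, all of them satisfy
$$\prod_t(f/c_0)^{1/2}(U_t,V_t)\le NT\Big(\int\sqrt{fc_0}\Big)^T.$$
Also $\int\sqrt{fc_0}\le1-\|c-c_0\|_1^2/8+1/T$. Thus, simultaneously for all mixtures,
$$\mathcal L(c)-\mathcal L(c_0)\le C\log T-T\|c-c_0\|_1^2/4.\tag{B.2}$$

The penalties are $o(T)$, so the fitted density satisfies $\|\hat c-c_0\|_1\to0$ in probability. The mixture is weakly continuous in its parameters on the compact set that includes $h_k=0$. A parameter in that set which represents $c_0$ gives no weight to the singular copula $\min(u,v)$. By Lemma A.2, it has $\Lambda=0$ and $\eta=\eta_0$. Hence $\hat\Lambda\to0$ and $\hat\eta\to\eta_0$ in probability. So far we have needed only $\gamma\to0$.

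The true families therefore incur the same penalty at the maximizer as at the truth. Comparing the two values of $Q$ and using (B.2) gives
$$T\|\hat c-c_0\|_1^2/4+T\sum_{k\in\mathcal N}p_\gamma(\hat\lambda_k)\le C\log T.$$
Since $T\gamma^2/\log T\to\infty$, this yields the bound on $\hat\Lambda$, and then $\|f_{\hat\eta}-c_0\|_1\le C(T^{-1}\log T)^{1/2}$. Lemma A.2 and Fatou's lemma give $\|f_\eta-c_0\|_1\ge b|\eta-\eta_0|$ near $\eta_0$, which bounds $\hat\eta-\eta_0$. The oracle estimator is treated in the same way.

On $\mathcal U$, the SCAD term for the absent families is $T\gamma\Lambda$, and
$$\log\frac c{f_\eta}=\log(1-\Lambda)+\log\Big\{1+\frac{c_0}{(1-\Lambda)f_\eta}\sum_{k\in\mathcal N}\lambda_k\frac{c_{k,h_k}}{c_0}\Big\}.$$
Here $\Lambda=O(\varepsilon)$, and $c_0/\{(1-\Lambda)f_\eta\}=1+O(\varepsilon)$ on $\mathcal G$ by Lemma A.1(b). The function $\log(1+x)$ is 1-Lipschitz for $x\ge0$. Thus (B.1) follows from Lemma A.3(b), (d) and Markov's inequality. □

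**Lemma B.2.** With probability tending to one, $J_k(\lambda,h)\le-T\gamma\lambda/2$ for all $\lambda\ge0$ and $h>h_T$.

*Proof.* We have $J_k\le\lambda\{\sum_tR_{kt}(h)-T-T\gamma\}$. By Lemma A.3(b), observations with $m<\varepsilon$ contribute $O_p(T\varepsilon\log T)$ to the sum, uniformly in $h$.

For $m\ge\varepsilon$, consider separately $|u-v|\le m$ and $|u-v|>m$. Lemma A.1 and (A3) give
$$c_{k,h}/c_0\le C/(hm)+C/m^{1+\nu}\le CT\varepsilon^2/m.$$
The remaining summands are therefore at most $CT\varepsilon$. Their second moment is at most $CT\varepsilon^2\int_{m\ge\varepsilon}c_{k,h}/m\le CT\varepsilon^2\log T$, because $c_{k,h}$ has uniform margins. Bernstein's inequality on the net of Lemma A.3(c) gives
$$\sup_{h>h_T}\sum_tR_{kt}(h)\le T+O_p(T\varepsilon\log T).$$
Finally, $\varepsilon\log T=o(\gamma)$. □

For $h\le h_T$, we change variables. Put
$$L=2\log(1/\gamma),\qquad\ell=\log L,\qquad s=\log(Th),\qquad w=\lambda(TI_k/h)^{1/2},$$
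$$\zeta_{kt}(s)=\{h/(TI_k)\}^{1/2}R_{kt}(h),\qquad Z_k(s)=\sum_t\{\zeta_{kt}(s)-E\zeta_{kt}(s)\}.$$
The variable $s$ ranges up to $s_T=2\log(1/\varepsilon)$. Note that $s_T-L\ge b\log T$ and $L\le\log T$. With $\varphi(x)=x-\log(1+x)$,
$$J_k=wZ_k(s)-\sum_t\varphi\{w\zeta_{kt}(s)\}-wI_k^{-1/2}e^{(s-L)/2}.\tag{B.3}$$
The quantity subtracted last is $T\gamma\lambda$.

We record three facts. First, $e^{s/2}\zeta_{kt}(s)$ is nondecreasing in $s$, since $K_k$ is symmetric and unimodal. We refer to this as *monotonicity*.

Second, Lemma A.1 gives $c_0(u,v)/c_0(u,u)=1+O(T^{-b})$ on $S$, and $b\,m(u)\le g_k(u)\le Cm(u)^{\kappa-1}$. Let $p=2+\kappa$. Integrating first over $v$ gives, for $1/2\le q\le p$ and $j=0,1,2$,
$$TE|\partial_s^j\zeta_{k1}(s)|^q\le Ce^{s(1-q/2)}\int_0^1g_k^{q-1}\le Ce^{s(1-q/2)}.\tag{B.4}$$
Rosenthal's inequality then bounds the $p$th moments of $Z_k$, $Z_k'$, and $Z_k''$ for $s\ge0$. Since $\sup|f|\le\int(|f|+|f'|)$ on a unit interval,
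$$E\sup(|Z_k|^p+|Z_k'|^p)\le C\quad\text{on every unit interval in }[0,s_T].\tag{B.5}$$

Third, define unit vectors in $L^2((0,1)\times\mathbb R)$ by
$$F_{k,s}(u,y)=\frac{e^{-s/2}K_k\{ye^{-s}/\sigma_k(u)\}}{\sigma_k(u)\{I_kc_0(u,u)\}^{1/2}}.$$
By scaling in $y$, the inner product $\langle F_{k,s},F_{l,s'}\rangle$ is a function $\varrho_{kl}(s'-s)$. Substitute $y=T(v-u)$. The part of $F_{k,s}$ outside $S$ has squared norm $O(\varepsilon^\kappa)$, so
$$TE\zeta_{k1}(s)\zeta_{l1}(s')=\varrho_{kl}(s'-s)+O(T^{-b}),\qquad TE\zeta_{k1}(s)\,E\zeta_{l1}(s')=O(h_T).\tag{B.6}$$
The kernels are bounded and integrable, and $b\,m(u)\le\sigma_l/\sigma_k\le C/m(u)$. Hence
$$0\le\varrho_{kl}(s)\le C\int_0^1(g_kg_l)^{1/2}e^{-\kappa|s+\log(\sigma_l/\sigma_k)|/2}\,du\le Ce^{-\kappa|s|/2}.\tag{B.7}$$
The equality $F_{k,0}=F_{l,s}$ would force $\sigma_k/\sigma_l$ to be constant, and hence $k=l$ and $s=0$. By continuity and (B.7), there is $\bar\varrho<1$ with $\varrho_{kl}(s)\le\bar\varrho$ whenever $k\ne l$ or $|s|\ge1$. Differentiating $F_{k,s}$ gives $\varrho_{kk}(s)=1-\omega_k^2s^2/2+o(s^2)$.

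Let $D=30/\kappa$ and $\mathcal B=[D\ell,L-D\ell]$. By (B.4),
$$TE\zeta_{k1}(s)^p\le CL^{-15}\quad\text{on }\mathcal B.\tag{B.8}$$

**Lemma B.3.** Fix $\alpha_k\in(0,1)$ for $k\in\mathcal N$. Consider the maxima of
$$Z_k(s)_+^2/2-\log\{\omega_kL/(2\pi)\}$$
over $\mathcal B\cap[0,\alpha_kL]$ and over $\mathcal B\cap[\alpha_kL,L]$. These $2|\mathcal N|$ variables are asymptotically independent. Their limiting distribution functions are $\exp(-\alpha_ke^{-y})$ and $\exp\{-(1-\alpha_k)e^{-y}\}$.

*Proof.* Let $(G_k)$ be a centered stationary Gaussian process with cross-covariances $\varrho_{kl}$. It has smooth paths. We first couple $(Z_k)$ with it.

Yurinskii's theorem (Pollard 2002, sec. 10.4) states the following. A sum of independent centered vectors $X_t\in\mathbb R^d$ can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability at most $CB(1+|\log B|/d)$, where $B=d\delta^{-3}\sum_tE|X_t|^3$.

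Take a grid of mesh $L^{-2}$ in $\mathcal B$, so that $d=O(L^3)$, and truncate each $\zeta_{kt}$ at 1. By (B.8), truncation alters no summand on the grid with probability tending to one. It changes the means and covariances of the sums by $O(L^{-15})$. With $\delta=1/L$, we have $B\le Cd^{5/2}L^{3-15}\to0$.

By (B.6), the resulting covariance matrix $\Sigma$ differs from the covariance matrix $\Sigma'$ of $(G_k)$ by $O(L^{-15})$ in each entry. In operator norm, $\|\Sigma^{1/2}-\Sigma'^{1/2}\|^2\le\|\Sigma-\Sigma'\|$. So the two Gaussian vectors can be coupled with mean squared distance $O(d^2L^{-15})$. Using (B.5), and its analogue for $G_k$, between grid points gives
$$\sup_{\mathcal B}|Z_k-G_k|=O_p(1/L).$$
Both $|G_k|$ and $|G_k'|$ have suprema $O_p(\sqrt\ell)$ on $[0,L]$. It therefore suffices to prove the lemma for $(G_k)$.

We use two results from Leadbetter, Lindgren, and Rootzén (1983). The first (sec. 8.2) concerns a standardized stationary Gaussian process whose correlation is $1-\omega^2s^2/2+o(s^2)$ at zero and $o(1/\log s)$ at infinity. If $N\to\infty$ and $N\omega e^{-z^2/2}/(2\pi)\to\mu$, its maximum over $[0,N]$ is at most $z$ with probability tending to $e^{-\mu}$. This gives the marginal limits.

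The second is the normal comparison lemma (sec. 4.2). Suppose groups of standard Gaussian variables have between-group correlations $0\le\varrho\le\bar\varrho$. Making the groups independent changes the joint distribution function, at levels of at least $z>0$, by at most $C\sum\varrho\,e^{-z^2/(1+\bar\varrho)}$. The sum is over pairs from different groups.

To apply it, delete a unit interval at each $\alpha_kL$ and pass to a grid of mesh $\ell^{-2}$. This changes each maximum by $o_p(1)$. The relevant levels satisfy $z^2=2\ell+O(1)$. By (B.7), the comparison error is at most $CL\ell^4L^{-2/(1+\bar\varrho)}$, which tends to zero. □

**Lemma B.4.** Let $M_k$ be the supremum of $J_k$ over $\lambda\ge0$ and $0<h\le1$. Then
$$M_k=\sup_{\mathcal B}Z_k(s)_+^2/2+o_p(1).$$
Suppose that $J_k\ge M_k-o_p(1)$ at a random point. With probability tending to one, its coordinates satisfy $s_k\in\mathcal B$ and $w_k\le\ell$. Moreover, $w_k^2/(2\ell)\to1$ in probability and, jointly over $k\in\mathcal N$,
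$$\big(s_k/L,\ M_k-\log\{\omega_kL/(2\pi)\}\big)\xrightarrow{d}(\xi_k,\Gamma_k).$$

*Proof.* Lemma B.2 covers $h>h_T$. We divide the remaining widths into four ranges.

*Range I: $s\le\frac12\log\ell$.* Since $\log(1+x)\le\sqrt x$ and $TE\zeta_{k1}\ge be^{s/2}$,
$$J_k\le\sqrt w\sum_t\sqrt{\zeta_{kt}}-bwe^{s/2}\le C\Big(e^{-s/4}\sum_t\sqrt{\zeta_{kt}}\Big)^2.$$
By monotonicity and (B.4), the supremum of the expression in parentheses over $[j-1,j]$ has mean at most $Ce^{j/2}$. Summing over the integers $j\le\frac12\log\ell+1$ gives $\sup J_k=O_p(\sqrt\ell)$.

*Range II: $s\in[\frac12\log\ell,L+\ell]\setminus\mathcal B$.* The number of observations with $1/4\le u\le3/4$ and $|u-v|\le e^j/T$ is binomial with mean at least $be^j$. Apply Chebyshev's inequality and sum over $j$. With probability tending to one, for every $s$ in this range, at least $be^s$ of the $\zeta_{kt}(s)$ exceed $be^{-s/2}$. Since $\varphi(x)\ge\min(x,x^2)/4$,
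$$J_k\le wZ_k(s)-b\min(w^2,we^{s/2}).$$
By (B.5), $\sup|Z_k(s)|e^{-s/2}\to0$ in probability on this range, and so $J_k\le CZ_k(s)^2$. The range is covered by $O(\ell)$ unit intervals. Thus (B.5) gives $\sup J_k=O_p(\ell^{2/p})=o_p(\ell)$.

*Range III: $s\ge L+\ell$.* For any $y_T\to\infty$, (B.5) gives $\sup_{s\ge L+y_T}|Z_k(s)|e^{(L-s)/2}=o_p(1)$. By (B.3) and Lemma B.2, with probability tending to one,
$$J_k\le-T\gamma\lambda/2\quad\text{whenever }\log(Th)\ge L+y_T.\tag{B.9}$$
Here we take $y_T=\ell$.

*Range IV: $s\in\mathcal B$.* Monotonicity and (B.8) give $\sup_{\mathcal B}\sum_t\zeta_{kt}^p=O_p(L^{-14})$. The von Bahr–Esseen inequality gives
$$E\Big|\sum_t(\zeta_{kt}^2-E\zeta_{kt}^2)\Big|^{p/2}\le CL^{-15}.$$
Take a union bound on the grid of mesh $L^{-2}$, and use (B.6) and monotonicity. This gives $\sup_{\mathcal B}|\sum_t\zeta_{kt}^2-1|=O_p(1/L)$.

Now $|\varphi(x)-x^2/2|\le x^p$ for $x\ge0$, and the last term of (B.3) is $O(wL^{-D/2})$. Hence
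$$J_k=wZ_k(s)-w^2/2+o_p(1)\quad\text{uniformly for }s\in\mathcal B,\ 0\le w\le\ell.\tag{B.10}$$
By Lemma B.3, $\sup_{\mathcal B}(Z_k)_+^2/2=\ell+O_p(1)$. Thus $J_k$ is negative at $w=\ell$, and by concavity for all larger $w$. The supremum over Range IV is $\ell+O_p(1)$, and the other ranges contribute $o_p(\ell)$.

This proves the formula for $M_k$. By (B.10), a near-maximizer has $w_k=Z_k(s_k)+o_p(1)$ and $Z_k(s_k)^2/2=M_k+o_p(1)$.

Up to an event of vanishing probability, $s_k\le\alpha_kL$ therefore holds exactly when the first maximum in Lemma B.3 exceeds the second. For the independent Gumbel limits in that lemma, this event has probability $\alpha_k$ and is independent of the larger value. The joint limit follows. □

**Proof of Theorem 1 and Theorem 2(b).** Let $(w_k,s_k)$ maximize $J_k$ over $[0,\ell]\times\mathcal B$. By Lemma B.4, the $s_k$ are at least $\sqrt L$ apart with probability tending to one. For $a_k\ge0$,
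$$\log\Big(1+\sum_ka_k\Big)\ge\sum_k\log(1+a_k)-\sum_{k<l}a_ka_l .$$
Monotonicity, (B.6), and (B.7) give
$$\ell^2E\sup_{s,s'\in\mathcal B,\ |s-s'|\ge\sqrt L}\ \sum_t\zeta_{kt}(s)\zeta_{lt}(s')\le C\ell^2L^2\big(e^{-\kappa\sqrt L/2}+T^{-b}\big)\to0 .$$
So $J=\sum_kJ_k+o_p(1)$ for any subset of these components.

Add such a subset to the oracle estimator. The resulting point lies in $\mathcal U$, because $T\gamma\lambda_k=O(\ell L^{-D/2})$. By (B.1),
$$\hat Q-Q^\circ\ge\sum_{k\in\mathcal N}(M_k-\chi_T)_+-o_p(1).\tag{B.11}$$
Conversely, the oracle estimator maximizes $\mathcal L(f_\eta)$, and $J\le\sum_kJ_k$. Hence
$$\hat Q-Q^\circ\le\sum_{k\in\mathcal N:\,\hat\lambda_k>0}\{J_k(\hat\lambda_k,\hat h_k)-\chi_T\}+o_p(1).\tag{B.12}$$

The centered $M_k$ have continuous limit laws, so $|M_k-\chi_T|$ is bounded away from zero in probability. Compare (B.11) with (B.12). With probability tending to one, the selected absent families are exactly those with $M_k>\chi_T$. Each of them has $J_k(\hat\lambda_k,\hat h_k)\ge M_k-o_p(1)$, and equality holds in (B.11). The true families are selected by Lemma B.1.

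Now apply Lemma B.4. It gives the probabilities in Theorem 2(b), and passing to subsequences gives the consistency criterion. For $\chi_T=0$, it gives Theorem 1(a) and (c). Theorem 1(b) follows from
$$\log\{T(1-\hat\tau_k)\}=\hat s_k+O(1),\qquad T\hat\lambda_k=\hat w_kI_k^{-1/2}e^{\hat s_k/2},\qquad\hat w_k^2=TI_k\hat\lambda_k^2/\hat h_k .$$

Finally, the penalty is constant on $\mathcal U\cap\{\Lambda=0\}$. So a maximizer in that set is an oracle estimator. This applies in Theorem 2(a) as well. □

**Proof of Theorem 2(a).** Suppose that $T\gamma^2\delta_T\to\infty$. Every feasible width then has $\log(Th)\ge L+y_T$ for some $y_T\to\infty$. By (B.1) and (B.9), with probability tending to one, $\hat Q\le Q^\circ-T\gamma\hat\Lambda/4$. The oracle estimator is feasible with probability tending to one, so $\hat\Lambda=0$.

Suppose instead that $T\gamma^2\delta_T$ is bounded along a subsequence. Fix $k\in\mathcal N$, and choose a constant $y$ so large that $s=L+y$ is feasible along it. By (B.4), (B.6), and Lyapunov's theorem, $Z_k(L+y)$ is asymptotically standard normal. By (B.3),
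$$\partial_\lambda J_k\big|_{\lambda=0}=T\gamma\{I_k^{1/2}e^{-y/2}Z_k(L+y)-1\}.$$
This exceeds $T\gamma$ with probability bounded away from zero. The remainder in (B.1) is $o_p(T\gamma\Lambda)$, so on this event, apart from a set of vanishing probability, adding a small weight to the oracle estimator increases $Q$. Then $\hat\Lambda>0$, and selection is not consistent. □

**Proof of Corollary 1.** The consistency step of Lemma B.1 needs only $\gamma\to0$. Thus, apart from an event of vanishing probability, $\hat\Lambda=0$ implies $\hat Q=Q^\circ$.

Let $\gamma'=\max(\gamma,T^{-\beta})$ for some $0<\beta<1/(2+\nu)$. By Theorem 1, the maximizer for $\gamma'$ improves on the oracle estimator by an amount that diverges in probability. Its weights in $\mathcal A$, and those of the oracle estimator, lie in the constant part of both penalties. Its other weights cost no more under $\gamma$ than under $\gamma'$. Hence $\hat Q>Q^\circ$ under $\gamma$ as well, with probability tending to one. □
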